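# The Price of User Normalization in Topic Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A closed-form linear autoencoder sees its users through one weighted co-occurrence matrix. Srisoparp and Ponnoprat recently extracted topics from such a model and proposed tuning-free user weights. We determine how much any choice of activity-based weights must lose. We use the independent-draws model from which their weights are derived, with known anchor items, preferences independent of activity, and the number of users tending to infinity while the model stays fixed. Efficiency is measured against smooth consistent estimators that keep one co-occurrence matrix per activity level.

We prove that the best worst-case efficiency of $r$ weighted matrices is exactly $1-Z_r^2$, where $Z_r$ is a Zolotarev number of the set of activities. Tuning the weights with knowledge of the true model does not raise this value. With $N=(d_{\max}-1)/(d_{\min}-1)$, the value for one matrix is $4\sqrt N/(1+\sqrt N)^2$. It is attained by giving weight $(d-1)^{-1/2}$ to users with $d$ interactions, whereas the previously proposed weights can have efficiency below $24/N$. If all activities from $d_{\min}$ to $d_{\max}$ are allowed, $\Theta(\log N)$ matrices are necessary and sufficient for constant efficiency.

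## 1 Introduction

Linear recommenders and spectral topic models both begin by pooling their users. Given interaction vectors $x_1,\dots,x_n$, they form $\sum_u q_ux_ux_u^\top$, where the *user weight* $q_u$ depends on the *activity* $d_u=\mathbf 1^\top x_u$. EASE [13] takes $q_u=1$, the random-walk normalization takes $q_u=1/d_u$, and DAN [11] tunes a power of $d_u$.

Srisoparp and Ponnoprat [12] showed that topics can be estimated from the autoencoder built on this matrix. Their Theorem 3 finds the weights that minimize a bound on its noise-to-signal ratio. Their method, TEA, approximates those weights without tuning. That criterion concerns the matrix, however, and leaves a question about the topics: how much accuracy does pooling lose, and how much of it can better weights restore?

We answer this question exactly, in the worst case over the asymptotic model of Section 2. This paper makes three contributions.

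- **The exact price of pooling.** The best worst-case efficiency of $r$ weighted matrices is $1-Z_r^2$ (Theorem 1). The lower bound allows the weights to depend on the true model. The matching weights depend only on the set of possible activities.
- **The best single normalization.** Every single normalization can require a factor $(1+\sqrt N)^2/(4\sqrt N)$ more users, even for the total popularity-weighted squared error. The weights $(d-1)^{-1/2}$ never lose more, while the weights of TEA can lose a factor $N/24$ (Theorem 2).
- **Arbitrary post-processing.** The lower bound of Theorem 1 extends to non-smooth estimators whose inputs carry an arbitrarily small added noise, and to a binary version of the data (Proposition 3).

**Notations.** We write $\langle W,H\rangle=\operatorname{tr}(W^\top H)$, use $\preceq$ for the positive semidefinite order, and denote the all-ones vector by $\mathbf 1$. For $\rho>0$, let $\kappa(\rho)=4\rho/(1+\rho)^2$. The asymptotic variance, written $\operatorname{avar}$, is the variance of the limiting law of $\sqrt n$ times the estimation error.

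## 2 Setup

### 2.1 Interaction model

Fix a finite set $\mathcal D\subset\{2,3,\dots\}$ of possible activities, with extremes $d_{\min}<d_{\max}$, and let $N=(d_{\max}-1)/(d_{\min}-1)$. An *anchor* of a topic is an item with positive probability under that topic only.

**Definition 1 (instance).** An *instance* $\mathcal I$ consists of:

- a column-stochastic matrix $\beta\in\mathbb R_+^{m\times K}$ in which every topic has an anchor;
- a law for a probability vector $f\in\mathbb R_+^K$, with $\Phi=\mathbb E[ff^\top]\succ0$;
- numbers $\mu_d\ge0$ for $d\in\mathcal D$, with $\sum_d\mu_d/(d(d-1))=1$.

Among $n$ users, $n_d=n\mu_d/(d(d-1))+O(1)$ have activity $d$. Independently of the others, user $u$ draws $f_u$ and then makes $d_u$ independent draws from $\pi_u=\beta f_u$. The vector $x_u$ counts these draws.

This is the sampling scheme used in [12, Section 5] to derive the weights of TEA. Levels with $\mu_d=0$ are omitted throughout. Only the proportions of $\mu$ affect the ratios below, so we specify $\mu$ up to scale.

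### 2.2 Weighted co-occurrence matrices

Let $Y_u=x_ux_u^\top-\operatorname{diag}(x_u)$. For binary $x_u$, this is the off-diagonal part of $x_ux_u^\top$. The co-occurrence matrix of level $d$ and its mean are

$$\hat L_d=\frac{1}{n_d\,d(d-1)}\sum_{u:\,d_u=d}Y_u,\qquad L=\beta\Phi\beta^\top .$$

The vector $\hat L_d\mathbf 1$ lists the item popularities at level $d$. For a weight function $q:\mathcal D\to\mathbb R$ and a tuple of matrices $(L_d)$, write

$$G(q)=\sum_d\mu_dq(d)L_d,\qquad \bar G(q)=\frac{G(q)}{\sum_d\mu_dq(d)},$$

the latter for positive $q$. On the data, $G(q)=n^{-1}\sum_uq(d_u)Y_u+O(1/n)$.

Keeping $r$ weighted matrices amounts to keeping $G(q)$ for all $q$ in a linear space $\mathcal Q$ of dimension at most $r$. The *$\mathcal Q$-summary* consists of these matrices and all the popularity vectors $L_d\mathbf 1$. For fixed user weights, the autoencoders of [12] are functions of such a summary with $r=1$. This remains true for any item normalization or regularization computed from the popularities.

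### 2.3 Estimators and efficiency

**Definition 2 (estimator).** An *estimator* is a continuously differentiable map $T$ into $\mathbb R^{m\times K}$. It is defined near $(L,\dots,L)$ on tuples $(L_d)$ of symmetric matrices whose entries sum to one. We require

$$T\big((\beta'\Phi_d\beta'^\top)_d\big)=\beta'$$

for all $\Phi_d$ close to $\Phi$ and all column-stochastic $\beta'$ close to $\beta$ that keep the anchors of $\beta$. A *$\mathcal Q$-estimator* is an estimator that depends only on the $\mathcal Q$-summary. We write $\Sigma(T)$ for the asymptotic covariance matrix of $T((\hat L_d)_d)$.

The requirement says that $T$ is exact on noiseless inputs, even if preferences vary slightly with activity.

For an example, let $A\in\{0,1\}^{m\times K}$ indicate the anchors of each topic. Let $T_0(G)$ be $GA(A^\top GA)^{-1}$ with its columns rescaled to sum to one. This is anchor recovery in the spirit of [1]. Since $A^\top\beta'$ is diagonal, $T_0(\beta'\Phi'\beta'^\top)=\beta'$. Hence $T_0(\bar G(q))$ is an estimator for every positive $q$.

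**Definition 3 (efficiency).** The *efficiency* $\operatorname{eff}(\mathcal Q,\mathcal I)$ is the supremum of all $e\in[0,1]$ such that, for every estimator $T$, some $\mathcal Q$-estimator $T'$ satisfies $e\,\Sigma(T')\preceq\Sigma(T)$. It is zero if there is no $\mathcal Q$-estimator.

Thus $1/\operatorname{eff}$ is the factor by which the number of users must grow to make up for pooling.

## 3 From topics to a scalar problem

An estimator must ignore changes in $\Phi$. As we show in Appendix B, its gradients therefore lie in

$$\mathcal W=\{H=H^\top:\ \beta^\top H\beta=0\}.$$

On this space, Hoeffding's variance formula [7] has only two terms. Let $i,j,l$ be three draws of one user, and define

$$a(W,H)=\mathbb E[W_{ij}H_{ij}],\qquad b(W,H)=2\,\mathbb E[W_{ij}H_{il}].$$

**Lemma 1.** *For symmetric $W$ and $H\in\mathcal W$, the asymptotic covariance of $\langle W,\hat L_d\rangle$ and $\langle H,\hat L_d\rangle$ is*

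$$C_d(W,H)=\frac{2}{\mu_d}\big(a(W,H)+(d-2)\,b(W,H)\big).$$

*Moreover, $0\le b(H,H)\le a(H,H)$.*

Appendix A contains the proof. Each direction $H$ thus has a *strength* $\theta=b(H,H)/a(H,H)\in[0,1]$. Define

$$h_\theta(d)=1+(d-2)\theta,\qquad V(q,\theta)=\frac{\sum_d\mu_dq(d)^2h_\theta(d)}{\big(\sum_d\mu_dq(d)\big)^2},\qquad V^\star(\theta)=\Big(\sum_d\frac{\mu_d}{h_\theta(d)}\Big)^{-1},$$

with $V=\infty$ when its denominator vanishes. Let $\mathbb E_\theta$ average over $d$ with probabilities proportional to $\mu_d/h_\theta(d)$. Then

$$\frac{V^\star(\theta)}{V(q,\theta)}=\frac{(\mathbb E_\theta U)^2}{\mathbb E_\theta U^2},\qquad U=qh_\theta. \tag{1}$$

The best weight for strength $\theta$ is therefore $1/h_\theta$. It ranges from no normalization at $\theta=0$ to $1/(d-1)$ at $\theta=1$. The next result shows that approximating these functions suffices on every instance.

**Proposition 1.** *Suppose that, for every $\theta\in[0,1]$, the space $\mathcal Q$ contains a function $q_\theta$ with $1\le q_\theta h_\theta\le\rho$ on $\mathcal D$. Then $\operatorname{eff}(\mathcal Q,\mathcal I)\ge\kappa(\rho)$ for every instance. If $\mathcal Q$ is spanned by one positive function $q$, the estimator $T'=T(\bar G(q),\dots,\bar G(q))$ achieves this bound against $T$.*

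Appendix B contains the proof. For the converse, we build instances in which prescribed strengths occur together.

**The hard instances.** Fix $\mu$, strengths $1>\theta_1\ge\dots\ge\theta_{K-1}>0$, and $0<\epsilon\le1-\theta_1$. Set $\theta_0=1-\epsilon$ and $\theta_K=0$.

Each topic has $m_0\ge3$ anchors, each of probability $(1-\epsilon)/m_0$. There are also $M\ge2$ *shared items*, each of probability $\epsilon/M$ under every topic. This $\beta$ satisfies the identifiability and separability assumptions of [12].

For $0\le k<K$, partition the topics into $\{1\},\dots,\{k\},\{k+1,\dots,K\}$. Let $\Pi_k$ be the orthogonal projection onto the vectors that are constant on each block. To draw $f$, choose partition $k$ with probability $(\theta_k-\theta_{k+1})/(1-\epsilon)$, choose a uniformly random topic, and let $f$ be uniform on its block.

Then $\mathbb Ef=\mathbf 1/K$ and $\mathbb E[ff^\top\mid k]=\Pi_k/K$. The projections are nested, so $\Pi_k=\sum_{l\le k}\phi_l\phi_l^\top$ for an orthonormal basis with $\phi_0=\mathbf 1/\sqrt K$. Hence

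$$\Phi\phi_k=\frac{\theta_k}{K(1-\epsilon)}\,\phi_k. \tag{2}$$

**Proposition 2.** *In a hard instance, let $\psi$ be a unit vector supported on the shared items with $\psi^\top\mathbf 1=0$. Let $\gamma_k=K\epsilon(1-\epsilon)/(M\theta_k^2)$.*

*(a) For $k\ge1$, every $\mathcal Q$-estimator $T$ has $\operatorname{avar}(\psi^\top T\phi_k)\ge\gamma_k\inf_{q\in\mathcal Q}V(q,\theta_k)$.*

*(b) For $k\ge0$, the estimator $T=T_0(\bar G(1/h_{\theta_k}))$ has $\operatorname{avar}(\psi^\top T\phi_k)=\gamma_kV^\star(\theta_k)$.*

Appendix C contains the proof.

## 4 The efficiency of $r$ matrices

For a compact set $\mathcal D\subset[2,\infty)$, define the Zolotarev number

$$Z_r(\mathcal D)=\inf_R\frac{\sup_{z\in\mathcal D}|R(z)|}{\inf_{z\le1}|R(z)|},$$

where $R$ ranges over ratios of polynomials of degree at most $r$. This number solves the scalar problem.

**Lemma 2.** *Let $r\ge1$, let $\mathcal D\subset[2,\infty)$ be compact with more than $r$ points, and let $Z=Z_r(\mathcal D)$. Then $0<Z<1$ and the following hold.*

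*(a) Some space $\mathcal Q$ of dimension at most $r$ contains, for each $\theta\in[0,1]$, a function $q_\theta$ with $|q_\theta h_\theta-1|\le Z$ on $\mathcal D$.*

*(b) There are $\mu$, supported on $r+1$ points of $\mathcal D$, and $\vartheta_0,\dots,\vartheta_r\in[0,1]$ such that every $\mathcal Q$ of dimension at most $r$ satisfies*

$$\min_j\ \sup_{q\in\mathcal Q}\frac{V^\star(\vartheta_j)}{V(q,\vartheta_j)}\le1-Z^2.$$

Appendix D contains the proof. Combining the lemma with Section 3 gives our main result.

**Theorem 1 (exact price of pooling).** *Let $1\le r<|\mathcal D|$ and $e_r=1-Z_r(\mathcal D)^2$. Over the instances of Definition 1,*

$$\max_{\dim\mathcal Q\le r}\ \inf_{\mathcal I}\ \operatorname{eff}(\mathcal Q,\mathcal I)\;=\;\inf_{\mathcal I}\ \sup_{\dim\mathcal Q\le r}\operatorname{eff}(\mathcal Q,\mathcal I)\;=\;e_r .$$

*The second infimum is approached by instances with $r+2$ topics and $r+1$ activity levels.*

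In the first expression the weights are chosen in advance. In the second they are tuned to the true instance. Tuning does not help in the worst case because different contrasts between the topics of one instance call for different weights.

**Corollary 1.** *If $\mathcal D$ consists of all integers from $d_{\min}$ to $d_{\max}$ and $1\le r<|\mathcal D|$, then*

$$N^{-1/(2r)}\le e_r\le32\,N^{-1/(2r)},\qquad 1-e_r\le16\exp\Big(-\frac{2\pi^2r}{\log(16N)}\Big).$$

Appendix E proves both results. In particular, as $N\to\infty$, any fixed efficiency in $(0,1)$ takes $\Theta(\log N)$ matrices.

## 5 The efficiency of a single autoencoder

For $r=1$ everything is explicit, and the lower bound also holds for an aggregate loss. Define the *total error*

$$\mathcal E(T)=\sum_{i,k}\frac{\operatorname{avar}(T_{ik})}{(L\mathbf 1)_i},$$

which scales the error of each item by its popularity.

**Theorem 2 (one matrix).** *In the model of Section 2, $e_1=\kappa(\sqrt N)=4\sqrt N/(1+\sqrt N)^2$. Moreover:*

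*(a) The weight $q(d)=(d-1)^{-1/2}$ has efficiency at least $e_1$ on every instance. Up to scale, no other function on $\{2,3,\dots\}$ has this property for every $\mathcal D$.*

*(b) For every $\delta>0$, there are an instance and an estimator $T^\star$ using two weighted matrices such that $\mathcal E(T^\star)\le(e_1+\delta)\,\mathcal E(T)$ for every estimator $T$ using one.*

*(c) The weights of [12, Theorem 3] have efficiency below $24/N$ on some instance with two topics and equally popular items. So do the weights of TEA, with its statistic $\hat\tau$ set to its large-sample limit.*

Appendix F contains the proof. By Proposition 1, the guarantee in (a) needs only a change of weights: the pooled matrix is passed to the same estimator.

Proposition 1 also shows that unnormalized data have efficiency at least $\kappa(N)\ge1/N$. In the worst case, the weights of TEA therefore improve on no normalization by at most a constant factor. This does not contradict [12, Theorem 3], which optimizes a different criterion.

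For example, take $N=100$. The guaranteed efficiency is $3.9\%$ without normalization, $33\%$ with the square-root weights, and over $92\%$ with the best two matrices (Appendix E).

## 6 Non-smooth estimators and binary data

TEA ends with a vertex search that need not be smooth, and it is applied to binary data. Neither feature avoids the lower bound.

To obtain binary data from an instance, split each item into $d_{\max}$ copies. Then send each user's draws of that item to distinct, uniformly random copies.

Exact real numbers can encode an entire dataset, so a bound for arbitrary estimators needs some limit on precision. We add noise that is an arbitrarily small fraction of the sampling error.

**Proposition 3.** *In the setting of Proposition 2(a), generate the data from $\beta+tn^{-1/2}\psi\phi_k^\top$. Let $S_n$ be the $\mathcal Q$-summary, written as a vector using a basis of $\mathcal Q$. Fix $\eta>0$ and let $z$ be an independent standard Gaussian vector. Any measurable functions $\hat t_n$ of $S_n+\eta n^{-1/2}z$ satisfy*

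$$\sup_{c>0}\ \liminf_{n\to\infty}\ \sup_{|t|\le c}\mathbb E(\hat t_n-t)^2\ \ge\ \gamma_k\inf_{q\in\mathcal Q}V(q,\theta_k).$$

*The same bound holds when $S_n$ is computed from the binary data.*

Appendix G contains the proof.

The topics of [12] are obtained from $\beta$ by positive rescalings of its rows and columns, and the parameter $t$ survives all such rescalings. Indeed, for the perturbed matrix $\beta'$, summing over the shared items $i$ and the topics $l$ gives

$$\frac{\epsilon}{M}\sum_{i,l}\psi_i\,\phi_k(l)\log\beta'_{il}=\frac{t}{\sqrt n}+O(1/n).$$

The left side is unchanged by rescaling, since $\psi$ and $\phi_k$ both sum to zero. The bound therefore also applies to this function of their topics.

## 7 Related Work

**User normalization.** The closest work is [12], which supplies the question and the sampling model but no lower bound on topic error. The family of DAN [11] contains the weights $d^{-1/2}$, with the exponent selected by validation.

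**Weighted spectral methods.** Hong, Fessler and Balzano [8] showed that the best sample weights in heteroscedastic PCA depend on the strength of the target component. The weights $1/h_\theta$ are the analogue of theirs. Duchi et al. [5] obtained rate-optimal user weights for subspace recovery from unequal numbers of samples per user. We determine the exact loss when a few weightings must serve all components, allowing general post-processing.

Tukey [14] bounded the loss of a wrongly weighted mean by the inequality now usually named after Kantorovich. Our efficiency comparison follows the viewpoint of the generalized method of moments [6].

**Topic estimation.** Minimax rates under anchor conditions appear in [3, 9]. Cirkovic and Wang [4] use heavy-tailed document lengths to speed up estimation. We study the information lost by pooling the data before estimation.

**Zolotarev numbers.** Moussa [10] proved that Zolotarev numbers give the best entrywise relative error of low-rank approximations to the Cauchy kernel. Lemma 2(a) is the known skeleton approximation from that theory, and we use his equioscillation lemma. Lemma 2(b) adapts the classical alternation argument to give what the statistical problem needs: a mean-square bound under one measure, chosen before the subspace. The formulas for intervals are taken from [2].

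## 8 Limitations

Our results are worst-case and asymptotic in the number of users. They concern topic error, and do not predict ranking accuracy or topic coherence on a given dataset. We condition on the activities, which the independent-Bernoulli model of [12] does not do.

The positive guarantees assume known anchors and preferences independent of activity. Their benchmark uses pairwise co-occurrences, and higher moments may do better. For $r\ge2$, the weights are instance-free, but the way the matrices are combined depends on the instance, as an optimal weighting matrix does in [6]. The lower bound for total error is proved only for $r=1$, with large $K$ and $m$.

## 9 Conclusion

In the model studied here, the user normalization of TEA can be improved from worst-case efficiency $O(1/N)$ to $4\sqrt N/(1+\sqrt N)^2$, and no further with one matrix. With $r$ matrices, the exact limit is $1-Z_r^2$.

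## References

[1] S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.

[2] B. Beckermann, A. Townsend. On the singular values of matrices with displacement structure. arXiv:1609.09494.

[3] X. Bing, F. Bunea, M. Wegkamp. Optimal estimation of sparse topic models. arXiv:2001.07861.

[4] D. Cirkovic, T. Wang. Efficient topic model estimation under heavy-tailed document lengths. arXiv:2607.24641.

[5] J. Duchi, V. Feldman, L. Hu, K. Talwar. Subspace recovery from heterogeneous data with non-isotropic noise. arXiv:2210.13497.

[6] L. P. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1982.

[7] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 1948.

[8] D. Hong, J. A. Fessler, L. Balzano. Optimally weighted PCA for high-dimensional heteroscedastic data. arXiv:1810.12862.

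[9] Z. T. Ke, M. Wang. Using SVD for topic modeling. arXiv:1704.07016.

[10] J. E. Moussa. Minimax separation of the Cauchy kernel. arXiv:1909.06911.

[11] S. Park et al. Why is normalization necessary for linear recommenders? SIGIR, 2025.

[12] J. Srisoparp, D. Ponnoprat. Discovering topics from linear autoencoders. arXiv:2610.34739.

[13] H. Steck. Embarrassingly shallow autoencoders for sparse data. WWW, 2019.

[14] J. W. Tukey. Approximate weights. *Ann. Math. Statist.* 19, 1948.

## A Proof of Lemma 1

For a user with draws $i_1,\dots,i_d$, we have $\langle W,Y\rangle=\sum_{s\ne t}W_{i_si_t}$. Since $\mathbb E[H_{ij}\mid f]=f^\top\beta^\top H\beta f=0$, the variable $\langle H,Y\rangle$ has mean zero, and disjoint pairs of draws contribute nothing to the covariance.

Each of the $d(d-1)$ ordered pairs shares both draws with two ordered pairs, and exactly one draw with $4(d-2)$ ordered pairs. The covariance for one user is therefore $2d(d-1)(a+(d-2)b)$. Averaging over the $n_d$ users gives the formula.

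Let $v=H\beta f$. Then $\mathbb E[H_{ij}\mid f,i]=v_i$ and $\mathbb E[v_i\mid f]=0$. Consequently,

$$b(H,H)=2\,\mathbb Ev_i^2\ge0,\qquad a(H,H)-b(H,H)=\mathbb E(H_{ij}-v_i-v_j)^2\ge0.\qquad\square$$

## B Proof of Proposition 1

**The scalar inequality.** If $1\le U\le\rho$, then $(U-1)(\rho-U)\ge0$, so

$$\mathbb EU^2\le(1+\rho)\,\mathbb EU-\rho\le(\mathbb EU)^2/\kappa(\rho). \tag{3}$$

Equality holds when $U$ takes the values $1$ and $\rho$ with probabilities in the ratio $\rho:1$. By (1) and (3), $\kappa(\rho)V(q_\theta,\theta)\le V^\star(\theta)$.

**The covariance of $T$.** The derivative of any coordinate of $T$ at $(L,\dots,L)$ has the form $\sum_d\langle W_d,\Delta_d\rangle$, with $W_d$ symmetric. The entries of each perturbation $\Delta_d$ sum to zero. After adding a multiple of $\mathbf 1\mathbf 1^\top$, we may thus assume $\langle W_d,L\rangle=0$, which says that $\beta^\top W_d\beta$ is orthogonal to $\Phi$.

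Varying $\Phi_d$ alone in Definition 2 shows that $\beta^\top W_d\beta$ is also orthogonal to every symmetric matrix whose entries sum to zero. Hence $W_d\in\mathcal W$.

Since $0\le b\le a$ as quadratic forms on $\mathcal W$, there is a basis $(H_j)$ of $\mathcal W$ that is orthogonal for both. Write $a(H_j,H_j)=a_j$ and $b(H_j,H_j)=\theta_ja_j$ with $\theta_j\in[0,1]$. The derivative of $T$ is $\sum_{d,j}c_{dj}\langle H_j,\Delta_d\rangle$ for some $c_{dj}\in\mathbb R^{mK}$. Let $c_j=\sum_dc_{dj}$. The delta method, Lemma 1 and Cauchy–Schwarz give

$$\Sigma(T)=\sum_j2a_j\sum_d\frac{h_{\theta_j}(d)}{\mu_d}\,c_{dj}c_{dj}^\top\ \succeq\ \sum_j2a_jV^\star(\theta_j)\,c_jc_j^\top. \tag{4}$$

**The estimator $T'$.** Fix a positive $q\in\mathcal Q$. Put $B=\bar G(q)$ and $E_j=\bar G(q_{\theta_j})-B$. Let $P$ be the orthogonal projection onto the column space of $T_0(B)$. Define

$$T'=T(B,\dots,B)+\sum_jc_j\langle H_j,\ E_j-PE_jP\rangle .$$

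This is a continuously differentiable function of the $\mathcal Q$-summary. On a noiseless input, $P$ projects onto the column space of $\beta'$, so $E_j=PE_jP$ and $T'=\beta'$. Thus $T'$ is a $\mathcal Q$-estimator.

At $(L,\dots,L)$ we have $E_j=0$ and $PH_jP=0$. The derivative of $T'$ is therefore that of $\sum_jc_j\langle H_j,\bar G(q_{\theta_j})\rangle$. It follows that

$$\Sigma(T')=\sum_j2a_jV(q_{\theta_j},\theta_j)\,c_jc_j^\top,$$

and (4) gives $\kappa(\rho)\Sigma(T')\preceq\Sigma(T)$. If $\dim\mathcal Q=1$, every $E_j$ vanishes identically. $\square$

## C Proof of Proposition 2

Write $\theta=\theta_k$, $\phi=\phi_k$ and $g=A\phi$, so that $\|g\|^2=m_0$. Define

$$H=\frac{K}{2\theta}\big(\psi g^\top+g\psi^\top\big).$$

Since $\beta^\top\psi=0$, we have $H\in\mathcal W$.

For a shared item $i$ and an anchor $j$, we have $\pi_i=\epsilon/M$ and $L_{ij}=\epsilon(1-\epsilon)/(MKm_0)$. Also, $H\pi=\frac{K(1-\epsilon)}{2\theta}(\phi^\top f)\,\psi$. Substitute these into $a=\sum_{i,j}L_{ij}W_{ij}H_{ij}$ and $b=2\,\mathbb E\sum_i\pi_i(W\pi)_i(H\pi)_i$. For every symmetric $W$, this gives

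$$a(W,H)=\frac{\epsilon(1-\epsilon)}{Mm_0\theta}\,\psi^\top Wg,\qquad b(W,H)=\frac{K\epsilon(1-\epsilon)}{M\theta}\,\psi^\top W\beta\Phi\phi . \tag{5}$$

By (2), $g^\top\beta\Phi\phi=\theta/K$. Hence $a(H,H)=\gamma_k/2$ and $b(H,H)=\theta\gamma_k/2$, so

$$C_d(H,H)=\gamma_kh_\theta(d)/\mu_d. \tag{6}$$

**Part (b).** Write $T_0(G)=GA\,F(G)$, where $F$ is smooth and $F(L)=\Phi^{-1}/(1-\epsilon)$. Since $\psi^\top L=0$, the derivative of $\psi^\top T_0(G)\phi$ at $L$ in direction $\Delta$ is

$$\psi^\top\Delta A\,F(L)\phi=(K/\theta)\,\psi^\top\Delta g=\langle H,\Delta\rangle .$$

By (6), the asymptotic variance with weights $q$ is $\gamma_kV(q,\theta)$. Take $q=1/h_\theta$.

**Part (a).** For $k\ge1$ we have $\phi^\top\mathbf 1=0$, so $\beta\Phi\phi=\theta g/(Km_0)$. The derivative of $L$ along $\beta+t\psi\phi^\top$ is therefore

$$\dot L=\frac{\theta}{Km_0}\big(\psi g^\top+g\psi^\top\big),\qquad\text{and}\qquad\dot L\mathbf 1=0 .$$

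Now (5) and Lemma 1 give $C_d(W,H)=\gamma_kh_\theta(d)\langle W,\dot L\rangle/\mu_d$. By Cauchy–Schwarz, (6) and the independence of the levels, any symmetric matrices $W_d$ satisfy

$$\operatorname{avar}\Big(\sum_d\langle W_d,\hat L_d\rangle\Big)\ge\gamma_k\sum_d\frac{h_\theta(d)}{\mu_d}\,c_d^2,\qquad c_d=\langle W_d,\dot L\rangle. \tag{7}$$

Take $(W_d)$ to be the gradient of $\psi^\top T\phi$. Exactness along $\beta+t\psi\phi^\top$ gives $\sum_dc_d=1$.

Suppose that $\sum_d\mu_dq(d)t_d=0$ for all $q\in\mathcal Q$. Then the perturbation $(t_d\dot L)_d$ leaves the $\mathcal Q$-summary unchanged, so $\sum_dc_dt_d=0$. By linear duality, $c_d=\mu_dq(d)$ for some $q\in\mathcal Q$. The right side of (7) then equals $\gamma_kV(q,\theta)$. $\square$

## D Proof of Lemma 2

Set $\xi(d)=1/(2d-3)$ and $\zeta(\theta)=-\theta/(2-\theta)$. Then

$$h_\theta(d)=\frac{2-\theta}{2}\cdot\frac{\xi(d)-\zeta(\theta)}{\xi(d)}. \tag{8}$$

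The Möbius map $\xi$ sends $\mathcal D$ to a compact set $\mathcal X\subset(0,1]$, and sends $[-\infty,1]$ to $\mathcal Y=[-1,0]=\zeta([0,1])$. Thus $Z=\inf_R\sup_{\mathcal X}|R|/\inf_{\mathcal Y}|R|$.

We use the following result [10, Lemma 2]. Let $\mathcal X,\mathcal Y$ be compact real sets, each with more than $r\ge1$ points, such that $\min\mathcal X>\max\mathcal Y$. Then $0<Z<1$, and the infimum is attained by some $R=P_1/P_2$. Here $P_1$ and $P_2$ are real polynomials of degree $r$ whose roots lie in the convex hulls of $\mathcal X$ and $\mathcal Y$, respectively. Moreover, there are $\xi_0<\dots<\xi_r$ in $\mathcal X$ and $\zeta_0>\dots>\zeta_r$ in $\mathcal Y$ with

$$R(\xi_i)/R(\zeta_j)=(-1)^{i+j}Z. \tag{9}$$

Define

$$\chi(\xi,\zeta)=\frac{1-R(\xi)/R(\zeta)}{\xi-\zeta}=\frac{P_2(\xi)P_1(\zeta)-P_1(\xi)P_2(\zeta)}{(\xi-\zeta)\,P_2(\xi)P_1(\zeta)} .$$

For fixed $\zeta\in\mathcal Y$, the function $P_2(\xi)\chi(\xi,\zeta)$ is a polynomial in $\xi$ of degree less than $r$.

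**Part (a).** The functions

$$q_\theta(d)=\frac{2\xi(d)}{2-\theta}\,\chi\big(\xi(d),\zeta(\theta)\big)$$

therefore span a space of dimension at most $r$. By (8), $q_\theta h_\theta=1-R(\xi(d))/R(\zeta(\theta))$, which is within $Z$ of one.

**Part (b).** Let $d_i$ and $\vartheta_j$ correspond to $\xi_i$ and $\zeta_j$. Set

$$w_i=\frac{|P_2(\xi_i)|}{\prod_{l\ne i}|\xi_i-\xi_l|},\qquad \mu_{d_i}\propto\frac{w_i}{\xi_i},\qquad s_i=(-1)^i .$$

By (8), $\mathbb E_{\vartheta_j}$ gives $d_i$ a probability proportional to $w_i/(\xi_i-\zeta_j)$.

The $r$-th divided difference annihilates polynomials of degree less than $r$, and $P_2$ has constant sign on $\mathcal X$. Hence $\sum_is_iw_i\chi(\xi_i,\zeta_j)=0$. By (9), this says

$$\mathbb E_{\vartheta_j}s=(-1)^jZ .$$

Now let $\dim\mathcal Q\le r$. Choose a nonzero $v\in\mathbb R^{r+1}$ with $\sum_i\mu_{d_i}q(d_i)v_i=0$ for every $q\in\mathcal Q$. Scale it so that $\max_i|v_i|=1$ and $v_{i_0}=s_{i_0}$ for some $i_0$.

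We claim that $|\mathbb E_{\vartheta_j}v|\ge Z$ for some $j$. Otherwise, $\mathbb E_{\vartheta_j}(s-v)$ has strict sign $(-1)^j$ for every $j$. The function

$$\zeta\mapsto\sum_{i\ne i_0}\frac{w_i(s_i-v_i)}{\xi_i-\zeta}$$

then changes sign $r$ times on $[-1,0]$. This is impossible, since it has no pole there and its numerator has degree at most $r-1$.

Fix such a $j$. For $q\in\mathcal Q$ with finite $V$, the function $U=qh_{\vartheta_j}$ satisfies $\mathbb E_{\vartheta_j}[Uv]=0$. Bessel's inequality for the constant function, together with (1), gives

$$1\ge\frac{(\mathbb E_{\vartheta_j}U)^2}{\mathbb E_{\vartheta_j}U^2}+\frac{(\mathbb E_{\vartheta_j}v)^2}{\mathbb E_{\vartheta_j}v^2}\ge\frac{V^\star(\vartheta_j)}{V(q,\vartheta_j)}+Z^2.\qquad\square$$

## E Proofs of Theorem 1 and Corollary 1

**Theorem 1.** Apply Proposition 1 to the functions $q_\theta/(1-Z)$ from Lemma 2(a), with $\rho=(1+Z)/(1-Z)$. Since $\kappa(\rho)=1-Z^2$, their space has efficiency at least $e_r$ on every instance.

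Conversely, take $\mu$ and $\vartheta_0,\dots,\vartheta_r$ from Lemma 2(b), and fix $\delta>0$. Move the $\vartheta_j$ into $(0,1)$ so slightly that each $h_{\vartheta_j}(d)$ changes by a factor in $[(1+\delta)^{-1},1+\delta]$. Each ratio $V^\star/V$ then grows by a factor of at most $(1+\delta)^2$, uniformly in $q$.

Use the resulting values, sorted, as the strengths of a hard instance with $K=r+2$. By Proposition 2, every $\mathcal Q$ of dimension at most $r$ has efficiency at most $(1+\delta)^2e_r$ on this instance. Let $\delta\to0$. The max–min inequality now gives both equalities. $\square$

**Corollary 1.** Split $\mathcal D$ into at most $r$ bins, on each of which $d-1$ varies by a factor of at most $N^{1/r}$. Let $\mathcal Q$ be spanned by the restrictions of $(d-1)^{-1/2}$ to the bins. In the identity

$$(d-1)^{-1/2}h_\theta(d)=(1-\theta)(d-1)^{-1/2}+\theta(d-1)^{1/2}, \tag{10}$$

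each term on the right varies by a factor of at most $N^{1/(2r)}$ on a bin, and so does their sum. After rescaling each bin separately, Proposition 1 gives $e_r\ge\kappa(N^{1/(2r)})\ge N^{-1/(2r)}$.

For the other bounds, let $\bar Z=Z_r([d_{\min},d_{\max}])$ and $\bar e_r=1-\bar Z^2$. Then $\bar e_r\le e_r$. The intervals $[-\infty,1]$ and $[d_{\min},d_{\max}]$ have cross-ratio $N$. By [2, equation (3.5), Corollary 3.2 and the proof of Corollary 4.2],

$$\Gamma(\bar Z)=\frac{\pi^2r}{2\,\Gamma(N^{-1/2})},\qquad\bar Z\le4\exp\Big(-\frac{\pi^2r}{\log(16N)}\Big),$$

where $\Gamma$ is the Grötzsch ring function. The second formula gives the bound on $1-e_r$.

We use the standard facts $\Gamma(t)\Gamma(\sqrt{1-t^2})=\pi^2/4$ and $\log(1/t)\le\Gamma(t)\le\log(4/t)$. They give

$$\log\frac4{\sqrt{\bar e_r}}\ \ge\ \Gamma(\sqrt{\bar e_r})=\frac{\Gamma(N^{-1/2})}{2r}\ \ge\ \frac{\log N}{4r},$$

so $\bar e_r\le16N^{-1/(2r)}$.

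Finally, apply Lemma 2(b) to the real interval and round the support points of $\mu$ up to integers. Weight functions on the integers pull back to the original points without increasing the dimension. Since $h_\theta(d)\le h_\theta(\lceil d\rceil)\le2h_\theta(d)$, rounding does not decrease $V$ and at most doubles $V^\star$. The hard instances then give $e_r\le2\bar e_r$, as in the proof of Theorem 1. $\square$

The two-matrix value in Section 5 follows from Gauss's transformation $\Gamma(2\sqrt t/(1+t))=\Gamma(t)/2$. It gives $\bar e_1=\kappa(\sqrt N)$ and $\bar e_2=\kappa(\sqrt{\bar e_1})$.

## F Proof of Theorem 2

We prove (a) and (b) with $\kappa(\sqrt N)$ in place of $e_1$. Since $\mathcal E(T)$ is a monotone linear function of $\Sigma(T)$, Theorem 1 then gives $e_1=\kappa(\sqrt N)$.

We first record a consequence of Proposition 2 and the equality case of (3):

$(\ast)$ If $q$ is positive at two activities and the values of $qh_\theta$ there have ratio $\rho$, then two-topic hard instances with $\theta_1\to\theta$ bound the efficiency of $q$ by $\kappa(\rho)+o(1)$.

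**Part (a).** By (10), Proposition 1 applies with $\rho=\sqrt N$.

For uniqueness, take $\mathcal D=\{d,d'\}$ with $d<d'$. If $q(d)q(d')\le0$, some $\mu$ makes the denominator of $V$ vanish, and the efficiency is zero by Proposition 2(a). Otherwise, we may take $q$ positive. Let $\rho=q(d)/q(d')$. Applying $(\ast)$ at $\theta=0$ and $\theta=1$ bounds the worst-case efficiency by $\min\{\kappa(\rho),\kappa(N/\rho)\}$. This reaches $\kappa(\sqrt N)$ only if $\rho=\sqrt N$.

**Part (b).** Put masses in the ratio $1:\sqrt N$ on $d_{\min}$ and $d_{\max}$. The probabilities defining $\mathbb E_0$ and $\mathbb E_1$ are then proportional to $(1,\sqrt N)$ and $(\sqrt N,1)$. Given $q$ with finite $V$, normalize the two values of $\mu q$ to $c_1,c_2$ with $c_1+c_2=1$. Then

$$\frac{V(q,0)}{V^\star(0)}+\frac{V(q,1)}{V^\star(1)}=(c_1^2+c_2^2)\,\frac{(1+\sqrt N)^2}{\sqrt N}\ge\frac{2}{\kappa(\sqrt N)}. \tag{11}$$

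Take a hard instance with $k'$ strengths equal to $\theta'$, with $k''$ strengths equal to $\theta''<\theta'$, and with $\epsilon=1-\theta'$. Shared items have popularity $\epsilon/M$. Sum Proposition 2(a) over $k\ge1$ and over an orthonormal basis of $M-1$ vectors $\psi$. Every estimator using one weight function $q$ then satisfies

$$\mathcal E(T)\ge(M-1)K(1-\epsilon)\sum_{k\ge1}\frac{V(q,\theta_k)}{\theta_k^2}.$$

Now define

$$T^\star=\sum_{k\ge0}T_0\big(\bar G(1/h_{\theta_k})\big)\,\phi_k\phi_k^\top .$$

This is an estimator because $\sum_k\phi_k\phi_k^\top=I$. It uses two weight functions because $\theta_0=\theta'$. By Proposition 2(b),

$$\mathcal E(T^\star)=(M-1)K(1-\epsilon)\sum_{k\ge0}\frac{V^\star(\theta_k)}{\theta_k^2}+C .$$

Here $C$ collects the anchor rows and the sum of the shared rows. It equals the total error of the same estimator after the shared items are merged into one item, so it does not depend on $M$.

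First let $M\to\infty$, which removes $C$ from the ratio. Next let $k',k''\to\infty$ so that the ratio of $k'V^\star(\theta')/\theta'^2$ to $k''V^\star(\theta'')/\theta''^2$ tends to one. This removes the term $k=0$. Uniformly in $q$, we obtain

$$\frac{\mathcal E(T)}{\mathcal E(T^\star)}\ge\frac{1-o(1)}2\Big(\frac{V(q,\theta')}{V^\star(\theta')}+\frac{V(q,\theta'')}{V^\star(\theta'')}\Big).$$

Finally, let $\theta'\to1$ and $\theta''\to0$. The two ratios approach those in (11) up to factors $1+o(1)$, again uniformly in $q$. This proves the claim.

**Part (c).** Take $K=2$, $\epsilon=1/2$ and $M=2m_0$. Every item then has popularity $1/m$, whatever $\mu$ and $\theta_1$ are.

The matrix $\mathbb E[x_ux_u^\top]=d_u(d_u-1)L+(d_u/m)I$ is symmetric and non-negative, with all row sums equal to $d_u^2/m$. This is therefore its spectral norm. The weights of [12, Theorem 3] are $(d_u-1)/\|\mathbb E[x_ux_u^\top]\|$, so they are proportional to $(d-1)/d^2$.

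TEA uses the weights $(d-1)/(d(d+\hat\tau))$. Here $\hat\tau$ is the largest popularity share divided by the top eigenvalue of $n^{-1}\sum_uY_u/(d_u(d_u-1))$. Both quantities converge to $1/m$, so $\hat\tau\to1$.

For both weight functions, $1/6\le(d-1)q(d)\le1$. Hence $\rho=q(d_{\min})/q(d_{\max})\ge N/6$. Since $\kappa(\rho)<4/\rho\le24/N$, the claim follows from $(\ast)$ at $\theta=0$. $\square$

## G Proof of Proposition 3

Let $S$ be the mean of $S_n$ at $t=0$. Let $\dot S$ be the derivative of this mean as $\beta$ moves along $\psi\phi_k^\top$. For each fixed $t$, the central limit theorem for bounded triangular arrays gives

$$\sqrt n\,(S_n-S)\Rightarrow\mathcal N(t\dot S,\Omega),$$

where $\Omega$ does not depend on $t$. After adding $\eta z$, the densities converge pointwise. By Scheffé's lemma, the laws converge in total variation to $\mathcal N(t\dot S,\Omega+\eta^2I)$.

In this Gaussian shift experiment, the minimax squared risk for $t$ is

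$$\inf\{w^\top(\Omega+\eta^2I)w:\ w^\top\dot S=1\}.$$

This risk is the supremum of the Bayes risks over compactly supported priors and truncated squared losses. Each such Bayes risk passes to the limit, by total variation convergence and dominated convergence. It thus suffices to bound $w^\top\Omega w$ from below when $w^\top\dot S=1$.

Write $w^\top S_n=\sum_d\langle W_d,\hat L_d\rangle$ with symmetric $W_d$. Since $\dot L\mathbf 1=0$, the popularity vectors do not contribute to $\langle W_d,\dot L\rangle$. Hence $\langle W_d,\dot L\rangle=\mu_dq(d)$ for some $q\in\mathcal Q$ with $\sum_d\mu_dq(d)=1$. Inequality (7) gives $w^\top\Omega w\ge\gamma_kV(q,\theta_k)$.

For the binary data, the same reduction to linear statistics applies. Write $D=d_{\max}$ and condition on the original counts. The expected co-occurrence of a copy of item $i$ with a copy of item $j\ne i$ is $(Y_u)_{ij}/D^2$. For two different copies of $i$, it is $(Y_u)_{ii}/(D(D-1))$. The expected count of one copy is $x_{ui}/D$.

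These linear maps do not depend on the user's activity or on $t$. Conditioning therefore turns a linear statistic of the binary summary into a linear statistic of the original summary, with the same mean for every $t$ and no larger variance. The same lower bound follows. $\square$
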